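# Instance-Wise Optimal Guarantees and Sharp Constants for the Improving Multi-Armed Bandits Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the improving multi-armed bandits problem, a learner divides $T$ pulls among $k$ arms whose rewards grow concavely with use. When the best arm stays above a power curve of exponent $\beta$, the optimal competitive ratio is known to be $\Theta(k^{\beta/(1+\beta)}+k/T)$. We strengthen this result in two ways. First, we replace the exponent by an explicit quantity that depends on all $k$ reward curves. A single algorithm, given only $k$, earns a constant fraction of this quantity on every instance and at every horizon. No algorithm, however it is tuned, can guarantee more than a constant multiple of it on all instances whose curves are at least as high. The resulting ratio can be $O(1)$ where earlier bounds give nearly $\sqrt k$. Second, for every $\beta$ we determine the leading constant of the optimal ratio when the horizon is known and long. For general concave rewards, the optimal ratio is $(0.754\ldots+o(1))\sqrt k$, whether or not the scale of the rewards is known. The previous bounds were $\sqrt k/3$ and $4\sqrt{3k}$.

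## 1 Introduction

Many options reveal their worth only after sustained investment. A model improves as it is trained, and a technology improves as it is developed, but in both cases progress eventually slows. The *improving multi-armed bandits* (IMAB) problem [HKR16, PNGK23] asks how to divide a budget among such options.

Blum and Ravichandran [BR25] showed that the best randomized competitive ratio is $\Theta(\sqrt k)$ when the final reward $m$ of the best arm is known. Blum, Garicano, Ravichandran and Sharma [BGRS26] refined this for instances in which every arm satisfies $f(t)\ge f(T)(t/T)^\beta$. Their main theorem shows that the algorithm $\mathrm{PTRR}_\alpha$, given $m$ and $T\ge 2k$, has ratio at most $2^{\alpha+3}(\alpha+1)(k+1)^{\alpha/(1+\alpha)}$ for $\alpha\in(\beta,1)$. They also prove a lower bound of order $k^{\beta/(1+\beta)}$. Li [Li26] then obtained the optimal order $\Theta(k^{\beta/(1+\beta)}+k/T)$ without knowledge of $m$, $\beta$ or $T$.

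These results summarize an instance by one exponent, which can be a poor summary. A slow start during a negligible part of the horizon pushes $\beta$ close to $1$. The exponent also does not record whether one arm or many arms are worth finding. We first ask what can be guaranteed from the curves themselves, and we answer this up to an absolute constant.

We then return to the worst case for a given $\beta$. Here the known bounds leave a large constant gap, more than a factor of twenty at $\beta=1$. We close this gap asymptotically.

### 1.1 Our Contributions

1. In Section 3 we define the *attainable level* $\Lambda(I)$ of an instance. One anytime algorithm with no parameters earns $\Omega(T\Lambda(I))$ on every instance (Theorem 3.2). No algorithm can guarantee more than $12\,T\Lambda(I)$ on all instances that dominate $I$ (Theorem 3.5). The guarantee contains those of [BGRS26] and the noiseless ones of [Li26] up to constants, and it can be polynomially stronger.

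2. In Section 4 we show that the optimal ratio in the setting of [BGRS26] is $(C_\beta+o(1))k^{\beta/(1+\beta)}$ for an explicit $C_\beta$ (Theorems 4.2 and 4.3). The leading constants compare as follows.

   | $\beta$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
   |---|---|---|---|---|
   | Upper bound of [BGRS26], as $\alpha\to\beta$ | 11.9 | 17.0 | 23.5 | 32 |
   | Lower bound of [BGRS26] | 0.338 | 0.269 | 0.245 | 0.236 |
   | **Optimal constant $C_\beta$** | **0.799** | **0.819** | **0.867** | **0.754** |

3. For general concave rewards ($\beta=1$), we attain the optimal constant without knowing $m$. This improves the upper bound $4\sqrt3\approx6.93$ of [Li26] and the lower bound $1/3$ of [BR25]. For $\beta<1$, not knowing $m$ costs a factor below $1.27$.

**Related Work.** The closest works are [BR25, BGRS26, Li26]. Both of our algorithms use an idea from Li's *random-marginal probe*: if increments are compared through uniform random weights, then the expected work on an arm telescopes to its height. Our lower bounds build on the decoy construction of [BR25]. Appendix A gives further attributions.

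## 2 Preliminaries

**Definition 2.1.** An *instance* $I$ consists of $k$ functions $f_i:\{0,\dots,T\}\to\mathbb R_{\ge0}$ with $f_i(0)=0$, whose increments $d_i(t)=f_i(t)-f_i(t-1)$ are nonnegative and nonincreasing. The $t$-th pull of arm $i$ pays and reveals $f_i(t)$.

The instance is fixed before the run, and we assume that it is not identically zero. Write $F_i(t)=\sum_{s\le t}f_i(s)$ and $\mathrm{OPT}=\max_iF_i(T)$. Let $*$ be an arm attaining the maximum, and let $m=f_*(T)$. An algorithm with total reward $\mathrm{ALG}$ has *ratio* $\mathrm{OPT}/\mathbb E[\mathrm{ALG}]$ on $I$. Its *competitive ratio* on a class is its worst ratio on that class.

**Definition 2.2 ([BGRS26]).** For $\beta\in(0,1]$, arm $i$ satisfies $\mathrm{LE}(\beta)$ if $f_i(t)\ge f_i(T)(t/T)^\beta$ for all $t\le T$. The *concavity envelope exponent* $\beta_I$ is the infimum of the $\beta$ for which all arms satisfy $\mathrm{LE}(\beta)$.

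Throughout, $\gamma=\beta/(1+\beta)$ and $p=1/\beta$. We use the following standard facts without further comment.

**Fact 2.3.** For every arm, $f(t)/t$ is nonincreasing, so $\mathrm{LE}(1)$ always holds. For $1\le t,u\le T$,
$$d(t)\le \frac{f(t)}t,\qquad f(u)\le f(t)+(u-t)d(t),\qquad F(t)\ge\frac{t^2}{T^2}F(T),\qquad \frac{Tf(T)}2\le F(T)\le Tf(T).$$

The third inequality holds because $F(t)/\binom{t+1}2$ is a running weighted average of $f(s)/s$, and so is nonincreasing. The others are immediate from concavity and monotonicity.

## 3 Using the Full Shape of the Reward Curves

We describe the algorithm in Section 3.1. In Section 3.2 we state its guarantee and a matching lower bound.

### 3.1 Algorithm

Our algorithm alternates between probing and pulling a leader. Probes are grouped into *trials*. A trial reads the curve of a random arm from the beginning, and it stops when the increment becomes small compared with the record so far.

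> **Algorithm 1: Record Probing.** Input: $k$.
>
> Set the record $M\gets0$ and choose any leader. Repeat the following trial until stopped.
> 1. Draw a uniform arm $a$ and an independent uniform $U\in(0,1)$.
> 2. For $t=1,2,\dots$, play one *round*:
>    - Pull $a$. This probe is *accepted* if $d_a(t)>U\max\{M,f_a(t)\}$.
>    - If it is accepted and $f_a(t)>M$, set $M\gets f_a(t)$ and make $a$ the leader.
>    - Pull the leader.
>    - If the probe was not accepted, end the trial.

Arms are never reset. After the $t$-th probe of a trial, arm $a$ has been pulled at least $t$ times, so $f_a(t)$ and $d_a(t)$ can be read from the stored history.

### 3.2 An Optimal Guarantee for Every Instance

**Definition 3.1 (Attainable level).** For $y>0$, let $\tau_i(y)=\min\{t\le T:f_i(t)\ge y\}$, with $\min\emptyset=\infty$. Define
$$S(y)=\frac1k\sum_{i=1}^k\frac{F_i(T)}{\tau_i(y)},\qquad \Lambda(I)=\sup\{y>0:S(y)\ge y\}.$$

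The function $S$ is nonincreasing, and $0<\Lambda(I)<\infty$. Informally, $S(y)$ is the return per pull from searching for an arm that rises above $y$. At the level $\Lambda(I)$, searching and settling are equally attractive.

**Theorem 3.2.** For all $k,T\ge1$ and every instance $I$, Record Probing satisfies
$$\mathbb E[\mathrm{ALG}]\ge \frac{T\Lambda(I)}{40000}.$$

*Proof Sketch.* Although each trial depends on the current record, the record is exactly the running maximum of an i.i.d. sequence. New records are therefore rare, and $\Omega(T)$ trials fit in the horizon. Each trial takes arm $i$ to level $\Omega(y)$ with probability at least $1/(k\tau_i(y))$. If such trials are common, the record soon reaches $\Omega(y)$. If they are rare, the first one keeps the lead long enough to collect $\Omega(F_i(T))$. The full proof is in Appendix B.1. We have not optimized the constant. ∎

**Corollary 3.3.** If $\nu\ge1$ arms satisfy $f_i\ge g$ pointwise for some $g\ge0$, then
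$$\Lambda(I)\ge\max_{1\le s\le T}\ \min\Big\{g(s),\ \frac{\nu}{ks}\sum_{t=1}^Tg(t)\Big\}.$$
In particular, if $\nu$ arms satisfy $f_i(t)\ge \frac m2(t/T)^\beta$ for all $t$, then Record Probing has ratio
$$O\Big((k/\nu)^{\gamma}+\frac{k}{\nu T}\Big).$$

*Proof.* Fix $s$ and let $y$ be the displayed minimum. If $y>0$, each of the $\nu$ arms has $\tau_i(y)\le s$, so $S(y)\ge y$. For the second claim, take $g(t)=\frac m2(t/T)^\beta$ and $s=\lceil T(\nu/k)^{1/(1+\beta)}\rceil$. Since $\lceil x\rceil\le2\max\{1,x\}$, we get $\Lambda(I)\ge\frac m8\min\{(\nu/k)^\gamma,\nu T/k\}$. Now use Theorem 3.2 and $\mathrm{OPT}\le mT$. ∎

The case $\nu=1$ recovers the rates of [BGRS26, Li26]. Even with a single good arm, Theorem 3.2 can give much more.

**Example 3.4.** Let $T=ks$, let the best arm be $\min\{t/s,1\}$, and let the other arms be arbitrary. Corollary 3.3 gives $\Lambda(I)\ge1/2$, so our ratio is $O(1)$. On the other hand, $\mathrm{LE}(\beta)$ at $t=1$ forces $\beta\ge\ln s/\ln T$. Bounds in terms of $\beta$ are therefore no better than order $k^{1/3}$ when $s=k$, and they approach order $\sqrt k$ as $s$ grows.

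Say that $I'$ *dominates* $I$ if, after relabeling the arms, $f_i'\ge f_i$ pointwise for every $i$.

**Theorem 3.5 (Lower Bound).** Fix $k$, $T$ and an instance $I$. For every randomized algorithm, even one designed with full knowledge of $I$ and $T$, there is an instance dominating $I$ on which $\mathbb E[\mathrm{ALG}]\le12\,T\Lambda(I)$.

*Proof Sketch.* At most half of the arms reach level $y=4\Lambda(I)$. We raise the others to serve as decoys, and we give arm $i$ a number of decoys proportional to $F_i(T)/\tau_i(y)$. Searching in any of these groups then returns $O(S(y))$ per pull. The full proof is in Appendix B.2. ∎

Call $\Phi$ a *monotone guarantee* if $\Phi(I')\ge\Phi(I)$ whenever $I'$ dominates $I$, and some algorithm earns at least $\Phi(I)$ in expectation on every $I$. This covers every promise of the form "if the curves are at least this high, then the reward is at least this large", for any algorithm and any setting of its parameters.

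**Corollary 3.6.** There is an absolute constant $c>0$ such that, for every monotone guarantee $\Phi$, Record Probing earns at least $c\,\Phi(I)$ in expectation on every instance $I$.

*Proof.* Apply Theorem 3.5 to the algorithm achieving $\Phi$. It gives an instance $I'$ with $\Phi(I)\le\Phi(I')\le12\,T\Lambda(I)$. Now apply Theorem 3.2. ∎

## 4 Achieving the Sharp Competitive Ratio

In this section $\beta\in(0,1]$ is fixed and $T$ is known. Put $b=k^{1/(1+\beta)}$. Asymptotic notation refers to
$$k\to\infty,\qquad T/b\to\infty,$$
uniformly over instances. This regime includes every horizon $T\ge2k$.

**Definition 4.1.** For $\beta<1$, let
$$\rho=\frac1{1+\sqrt{2+2\beta}},\qquad C_\beta=\frac{(\gamma/\rho)^\gamma}{1+\beta\rho}.$$
For $\beta=1$, let $\rho=0.4554\ldots$ be the positive root of $4\rho^3+3\rho^2=1$, and let
$$C_1=\frac1{2\rho(1+\rho)}=0.754\ldots$$

### 4.1 Algorithm Family

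Our algorithms explore for a $1-\rho$ fraction of the horizon and then commit. Exploration is guided by a score $q_i(t)=\min_{1\le s\le t}\sigma_i(s)$, with $q_i(0)=\infty$. We use two choices of $\sigma$.

- The **threshold score** requires $m$ and encodes the test used by PTRR:
$$\sigma_i(s)=\frac{m^p}T\,\mathbf 1\big[f_i(s)\ge m(s/T)^\beta\big].$$
- The **increment score** does not require $m$:
$$\sigma_i(s)=f_i(s)^p-f_i(s-1)^p+c_\beta\frac{f_i(s)^p}T,$$
where $c_\beta=1/(1-\beta)$ for $\beta<1$ and $c_1=2$.

> **Algorithm 2: Race-then-Commit ($\mathrm{RTC}_\beta$).** Input: $k$, $T$, $\beta$ and a score.
> 1. Draw independent uniform $X_i\in[0,k]$. The *pool* consists of the arms with $X_i\le n:=\sqrt{b\min\{k,T\}}$. If it is empty, play arbitrarily.
> 2. **Stage 1.** For $L=\lceil(1-\rho)T\rceil$ steps, pull the pool arm with the largest *priority* $q_i(t_i)/(\sqrt b+X_i)$, where $t_i$ is its number of pulls so far. Break ties by index.
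> 3. **Stage 2.** Choose an arm maximizing $f_i(t_i)$, and pull it until time $T$.

### 4.2 Matching Upper and Lower Bounds

**Theorem 4.2.** Suppose that the optimal arm satisfies $\mathrm{LE}(\beta)$.

1. For $\beta<1$, $\mathrm{RTC}_\beta$ with the threshold score has ratio at most $(C_\beta+o(1))k^\gamma$.
2. For $\beta=1$, $\mathrm{RTC}_1$ with the increment score has ratio at most $(C_1+o(1))\sqrt k$. This applies to every instance.
3. For $\beta<1$, $\mathrm{RTC}_\beta$ with the increment score has ratio at most $\big((1-\beta)^{-\frac{1-\beta}{1+\beta}}C_\beta+o(1)\big)k^\gamma$. The extra factor is below $1.27$.

*Proof Sketch.* Consider Stage 1 with the optimal arm removed. A counting lemma shows that few of its pulls have both high priority and low reward. So either this run collects substantial reward, or its priorities fall quickly. In the second case, the optimal arm has a better chance of taking over early. We add the reward from exploring, the reward from committing, and the reward from finding the optimal arm. The sum is bounded below by a function of two numbers, which we minimize. The full proof is in Appendix C.1. ∎

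**Theorem 4.3 (Lower Bound).** For every randomized algorithm, even one given $m$, $\beta$ and $T$, there is an instance with $\beta_I=\beta$ on which its ratio is at least $(C_\beta-o(1))k^\gamma$.

*Proof Sketch.* We hide one good arm among decoys that copy it for $\Theta(T/b)$ pulls and then flatten. Testing a decoy pays less than staying on an arm that has already flattened, and a late discovery is worth less than an early one. Accounting for both effects gives $C_\beta$. The full proof is in Appendix C.2. ∎

For $\beta<1$, our good arm differs from the power curve used in [BGRS26]. After it separates from the decoys, it follows its tangent and reaches $m$ within $o(T)$ pulls. This is impossible when $\beta=1$, which explains why $\lim_{\beta\uparrow1}C_\beta=\sqrt{27/32}$ exceeds $C_1$.

## 5 Conclusion

We have identified the best monotone guarantee for every IMAB instance up to an absolute constant, and we have attained it with one anytime algorithm. We have also found the leading constant of the optimal competitive ratio for every envelope exponent.

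Three questions remain. We do not know the sharp constant for an unknown horizon. We do not know it for an unknown scale when $\beta<1$, although Theorems 4.2 and 4.3 determine it within a factor of $1.27$. Finally, Theorem 3.2 relies on exact increments. Li [Li26] shows that adapting to both scale and exponent has an unbounded price under multiplicative noise, and the price of matching $\Lambda(I)$ in that model is open.

## A Additional Related Work

*Improving bandits.* Li's random-marginal probe [Li26] pulls the arm with the largest increment divided by a random weight, and then commits. Algorithm 2 has this structure, and its threshold score comes from [BR25, BGRS26]. Bounding future rewards by a tangent line, as we do for the increment score, is also standard [PNGK23, BGRS26]. The new elements in Section 4 are the powered increments, the shifted weights, the switching time and the exact accounting. The new elements in Section 3 are the benchmark $\Lambda$, the representation by i.i.d. records, and the allocation of decoys among many different arms. We do not claim that Li's algorithm fails the bound of Theorem 3.2; its stated guarantees are in terms of $\beta$.

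*Adaptive guarantees.* Repeated trials with heavy-tailed lengths recall the universal restart strategy of [LSZ93], which loses a logarithmic factor in its setting. Corollary 3.6 is in the spirit of instance optimality [FLN03], but it compares against monotone guarantees and not against every algorithm's reward on the instance itself. Corollary 3.3 adapts to the number of good arms at constant cost, which is impossible for regret in stochastic bandits [ZN20].

## B Full Proofs for the Instance-Wise Guarantee

### B.1 Upper Bound

For the analysis, extend each curve by a constant after time $T$ and let the trials continue forever. Trial $j$ draws $(a_j,U_j)$, makes $N_j$ probes, and ends with record $M_j$. Set $M_0=0$.

The indices $t\ge1$ with $d_{a_j}(t)>U_jf_{a_j}(t)$ form an initial segment $\{1,\dots,\ell_j\}$, possibly empty. Put $Y_j=f_{a_j}(\ell_j)$. The triples $(a_j,\ell_j,Y_j)$ are i.i.d., and $\mathbb P[\ell_j\ge t]\le1/t$ because $d(t)\le f(t)/t$.

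**Lemma B.1 (Records).** Every accepted probe of trial $j$ has index at most $\ell_j$. If $Y_j>M_{j-1}$, then probes $1,\dots,\ell_j$ are all accepted. Consequently $M_j=\max\{M_{j-1},Y_j\}$.

*Proof.* The acceptance test at index $t$ is equivalent to $d_{a_j}(t)>U_j\max\{M_{j-1},f_{a_j}(t)\}$, which implies $t\le\ell_j$. If $Y_j>M_{j-1}$ and $t\le\ell_j$, then
$$d_{a_j}(t)\ge d_{a_j}(\ell_j)>U_jY_j\ge U_j\max\{M_{j-1},f_{a_j}(t)\}.\qquad∎$$

**Lemma B.2 (Trials are cheap).** Let $D\ge1$ be an integer and let $n=\lfloor D/14\rfloor$. Then $\mathbb P[N_1+\dots+N_n<D]\ge1/2$.

*Proof.* Assume $n\ge1$ and fix $j\le n$. We divide the first $D$ probes of trial $j$ into three kinds.

- At most one probe is rejected.
- Some are accepted with $f_{a_j}(t)\le M_{j-1}$. There are none if $M_{j-1}=0$. Otherwise, given $a_j$ and $M_{j-1}$, their expected number is at most
$$\sum_{t:\,f_{a_j}(t)\le M_{j-1}}\frac{d_{a_j}(t)}{M_{j-1}}\le1.$$
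- The rest are accepted with $f_{a_j}(t)>M_{j-1}$. This requires both $\ell_j\ge t$ and $Y_j>M_{j-1}$. By Lemma B.1 and symmetry, the latter event has probability at most $1/j$. The expected number of these probes is at most $\sum_{t\le D}\min\{1/t,1/j\}\le1+\ln(D/j)$.

Summing over $j$ and using $n!\ge(n/e)^n$ gives
$$\mathbb E\sum_{j\le n}\min\{N_j,D\}\le n\Big(4+\ln\frac Dn\Big)\le\frac D{14}(4+\ln14)<\frac D2.$$
The second step uses that $x(4+\ln(D/x))$ increases on $(0,D]$. If $\sum_{j\le n}N_j\ge D$, then the truncated sum is also at least $D$. Markov's inequality finishes the proof. ∎

Now fix $y>0$ and an integer $1\le D\le T/2$, and put $h=yD/T$. Call trial $j$ *high* if $f_{a_j}(\min\{\ell_j,D\})\ge h$. This event depends only on $(a_j,U_j)$.

**Lemma B.3 (Finding an arm).** For every arm $i$, $\ \mathbb P[a_j=i\text{ and trial }j\text{ is high}]\ge1/(k\tau_i(y))$.

*Proof.* Assume that $\tau=\tau_i(y)$ is finite. Concavity gives $f_i(\min\{\tau,D\})\ge h$. Let $t\le\min\{\tau,D\}$ be the first index with $f_i(t)\ge h$. If $t\ge2$, then $f_i(t-1)<h\le y/2$, and so
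$$f_i(t-1)\le y-f_i(t-1)\le f_i(\tau)-f_i(t-1)\le(\tau-1)d_i(t).$$
Thus $f_i(t)\le\tau d_i(t)$, and this also holds when $t=1$. Therefore $a_j=i$ and $U_j<1/\tau$ imply $\ell_j\ge t$, which makes the trial high. ∎

**Proof of Theorem 3.2.** Fix $y>0$ with $S(y)\ge y$. It suffices to show $\mathbb E[\mathrm{ALG}]\ge Ty/40000$.

Suppose first that $T\le35$. Since $F_i(T)\le\binom{T+1}2f_i(1)$, the first pull alone earns at least $S(y)/\binom{T+1}2\ge Ty/22050$ in expectation.

For $T\ge36$, take $D=\lceil T/7\rceil$. Then $6D\le T$, so at least $3D$ rounds are completed. Let $\eta$ be the probability that a trial is high. It is positive by Lemma B.3. Put
$$J=1+\min\Big\{\Big\lfloor\frac D{14}\Big\rfloor,\Big\lfloor\frac1{4\eta}\Big\rfloor\Big\}\ge\min\Big\{\frac D{14},\frac1{4\eta}\Big\}.$$
For $j\le J$, let $B_j$ be the event that the first $j-1$ trials use fewer than $D$ probes in total and that none of them is high. By Lemma B.2,
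$$\mathbb P[B_j]\ge\tfrac12-(j-1)\eta\ge\tfrac14.$$
Let $E_j$ be the event that $B_j$ holds and trial $j$ is high. The events $E_j$ are disjoint, and $B_j$ is independent of the draws of trials $j,j+1,\dots$.

On $E_j$, every probe accepted before trial $j$ has value below $h$, so $M_{j-1}<h\le Y_j$. By Lemma B.1, in some round $r\le2D$, trial $j$ raises the record to at least $h$ and makes $a_j$ the leader.

*Case 1: $\eta>1/(2D)$.* Some $E_j$ occurs with probability at least $J\eta/4\ge1/112$. Each pull of the leader pays at least the current record. Rounds $r,\dots,r+D-1$ therefore give
$$\mathbb E[\mathrm{ALG}]\ge\frac{Dh}{112}=\frac{D^2y}{112\,T}.$$

*Case 2: $\eta\le1/(2D)$.* Now $J\ge D/14$. With probability at least $1/2$, independently of the first $j$ trials, none of trials $j+1,\dots,j+D$ is high. If this happens together with $E_j$, none of those trials accepts a value of $h$ or more in its first $D$ probes. So $a_j$ remains the leader in rounds $r,\dots,r+D-1$, and it pays at least $F_{a_j}(D)$. By Lemma B.3,
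$$\mathbb E[\mathrm{ALG}]\ge J\cdot\frac14\cdot\frac12\sum_i\frac{F_i(D)}{k\tau_i(y)}\ge\frac D{112}\cdot\frac{D^2}{T^2}S(y)\ge\frac{D^3y}{112\,T^2}.$$

In both cases $\mathbb E[\mathrm{ALG}]\ge Ty/(112\cdot7^3)>Ty/40000$. ∎

### B.2 Lower Bound

**Proof of Theorem 3.5.** Write $\Lambda=\Lambda(I)$, $y=4\Lambda$ and $\tau_i=\tau_i(y)$. For every $z\in(\Lambda,y)$ we have $S(y)\le S(z)<z$. Hence $S(y)\le\Lambda$.

Call arm $i$ *tall* if $\tau_i<\infty$. If no arm is tall, every pull in $I$ pays less than $4\Lambda$, and we are done. A tall arm has $F_i(T)/\tau_i\ge f_i(T)/2\ge2\Lambda$. Since $S(y)\le\Lambda$, at most $k/2$ arms are tall.

*Hard family.* For tall $i$, put
$$\omega_i=\frac{F_i(T)}{k\tau_iS(y)}.$$
These weights sum to $1$. Assign $\lfloor k\omega_i/2\rfloor$ non-tall arms to $i$ as its *decoys*, using disjoint sets for different $i$. There are enough non-tall arms to do this. Arm $i$ and its decoys form a *group* of size $k_i\ge k\omega_i/2$.

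For $t\ge1$, give arm $i$ the reward $y+f_i(t)$, and give its decoys the reward $y+f_i(\min\{t,\tau_i-1\})$. Keep the value $0$ at $t=0$, and leave all other arms unchanged. These curves are nondecreasing and concave. They dominate $I$, because non-tall arms originally stayed below $y$. Finally, permute the labels uniformly at random.

*Cost of finding a tall arm.* A *test* in group $i$ is the $\tau_i$-th pull of one of its members. Let $Q_i$ be the expected number of tests in group $i$, and let $P_i$ be the probability that arm $i$ itself is tested. Each test accounts for $\tau_i$ pulls of a distinct arm, so $\sum_i\tau_iQ_i\le T$.

We claim that $P_i\le2Q_i/k_i$. Condition on the algorithm's random choices and on the labels of all arms outside group $i$. Simulate the run with arm $i$ replaced by one more decoy, and suppose that it tests $l$ members of the group. The real run agrees with the simulation until it tests arm $i$, whose label is uniform within the group. So arm $i$ is tested with conditional probability $l/k_i$. The conditional expected number of real tests is at least
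$$\frac{(1+2+\dots+l)+(k_i-l)\,l}{k_i}\ge\frac l2.$$
Averaging proves the claim.

*Total reward.* Decoys, unchanged arms and untested tall arms pay less than $2y$ per pull. A tested tall arm $i$ pays $y$ per pull, plus at most $F_i(T)$ in total. Therefore
$$\mathbb E[\mathrm{ALG}]\le2yT+\sum_{i\text{ tall}}F_i(T)\frac{4Q_i}{k\omega_i}=8\Lambda T+4S(y)\sum_{i\text{ tall}}\tau_iQ_i\le12\,\Lambda T.$$
Some fixed labeling satisfies the same bound. ∎

## C Full Proofs for the Sharp Competitive Ratio

### C.1 Upper Bound

We prove the three parts of Theorem 4.2 together. Set
$$(\mu,\kappa)=\begin{cases}(m,\ 1)&\text{in part 1},\\ (2\,\mathrm{OPT}/T,\ 1)&\text{in part 2},\\ (m,\ (1-\beta)^{1-p})&\text{in part 3}.\end{cases}$$
In each part $\kappa\ge1$ and $m\ge\mu/2$, and the claimed ratio is $(C_\beta+o(1))(\kappa k)^\gamma$.

To check that $\kappa^\gamma<1.27$ in part 3, put $z=1-\beta$ and $a=\ln1.27$. Maximizing over $z$ gives $-z\ln z+az\le e^{a-1}<2a$. Hence $\ln\kappa^\gamma=-z\ln z/(2-z)<a$.

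**Lemma C.1 (Scores).** The following hold in each part.

(i) $q_*(t)\ge\mu^p/(\kappa T)$ for all $t\le T$.

(ii) For every arm $i$ there are numbers $e_i(t)\ge0$ such that, for $1\le t\le T$,
$$q_i(t)\le e_i(t)+c_\beta f_i(t)^p/T\qquad\text{and}\qquad\sum_{s\le t}e_i(s)\le f_i(t)^p.$$

*Proof.* For the threshold score, (i) follows from $\mathrm{LE}(\beta)$. For (ii), take $e_i=q_i$. If exactly $t'$ of $q_i(1),\dots,q_i(t)$ are nonzero, then their sum is $t'm^p/T\le f_i(t')^p\le f_i(t)^p$.

For the increment score, (ii) holds with $e_i(t)=f_i(t)^p-f_i(t-1)^p$. For (i), we bound $\sigma_*(s)$ for each $s$.

If $\beta=1$, sum the inequality $f_*(u)\le f_*(s)+(u-1)d_*(s)$ over $u\le T$. This gives $\mathrm{OPT}\le Tf_*(s)+T^2d_*(s)/2$, which says that $\sigma_*(s)\ge\mu/T$.

Now let $\beta<1$. For $s=1$ we have $\sigma_*(1)\ge f_*(1)^p\ge m^p/T$. For $s\ge2$, put $A=f_*(s-1)>0$ and $d=d_*(s)$. For every real $u\in(0,T]$,
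$$\frac{m^pu}T\le f_*(\lceil u\rceil)^p\le\big(A+(\lceil u\rceil-s+1)d\big)^p\le(A+ud)^p.$$
If $Td\le\beta A/(1-\beta)$, take $u=T$ to get $m^p\le(A/(1-\beta))^p=\kappa c_\beta A^p$. Otherwise take $u=\beta A/((1-\beta)d)<T$. By convexity of $x^p$, this gives
$$m^p/T\le\kappa\,pA^{p-1}d\le\kappa\big((A+d)^p-A^p\big).$$
In either case $m^p/T\le\kappa\sigma_*(s)$. ∎

The *background run* is Stage 1, run for $L$ steps on the pool with arm $*$ removed. It is independent of $X_*$. Write the priority of its $u$-th pull as $1/(T\zeta_u)$, where $\zeta_u\in[0,\infty]$. Each arm's priority is nonincreasing, and the largest priority is always chosen. Hence $\zeta_1\le\dots\le\zeta_L$.

Note that $b=o(n)$ and $n=o(\min\{k,T\})$.

**Lemma C.2 (Counting pulls).** Fix $K,\varepsilon>0$. With probability $1-o(1)$, the background pool is nonempty and, for all $y,\zeta\in[0,K]$,
$$\#\{u\le L:\ \zeta_u\le\zeta\text{ and background pull }u\text{ pays at most }y\}\le T(\zeta y^p+\varepsilon).\tag{1}$$

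*Proof.* The size of the background pool is binomial with mean $(1-1/k)n$. This mean tends to infinity and is $o(T)$. So with probability $1-o(1)$, the pool is nonempty and there are at most $\varepsilon T/4$ first pulls.

Fix $y,\zeta\in(0,K]$. For $i\ne*$, let $N_i$ count the indices $1\le t\le T$ such that
$$f_i(t)\le y\qquad\text{and}\qquad\sqrt b+X_i\le T\zeta q_i(t).$$
Apart from first pulls, each pull counted in (1) is the $(t+1)$-st pull of an arm $i$ for such an index $t$.

For large $k$ we have $c_\beta K^{p+1}\le\sqrt b/2$. By Lemma C.1(ii), each counted index then satisfies
$$X_i+\sqrt b/2\le T\zeta e_i(t).$$
Also, the numbers $e_i(t)$ with $f_i(t)\le y$ sum to at most $y^p$. It follows that
$$\mathbb E N_i\le\frac{T\zeta y^p}k\qquad\text{and}\qquad N_i\le\frac{2TK^{p+1}}{\sqrt b}.$$
The $N_i$ are independent. Their sum therefore has mean at most $T\zeta y^p$ and variance at most $\sum_i\mathbb EN_i^2\le2T^2K^{2p+2}/\sqrt b=o(T^2)$. By Chebyshev's inequality, the sum is at most $T(\zeta y^p+\varepsilon/4)$ with probability $1-o(1)$.

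Take a union bound over a fixed finite grid in $(0,K]^2$. Choose the grid so that rounding any $(y,\zeta)\in[0,K]^2$ up to it increases $\zeta y^p$ by at most $\varepsilon/2$. The left side of (1) is nondecreasing in both variables, so (1) follows. ∎

We next describe the optimal arm by a function $g:[0,1]\to[0,1]$. For $\beta<1$, let $g$ interpolate the points $(t/T,f_*(t)/m)$ linearly. For $\beta=1$, let $g(x)=x$. In both cases $g$ is concave, $g(0)=0$ and $g(x)\ge x$. Put
$$G(x)=\int_0^xg,\qquad W=\int_\rho^1(1-x)g(x)\,dx.$$
Then
$$F_*(t)\ge\mu T\,G(t/T),\qquad\mathrm{OPT}\le\mu T\big(G(1)+1/T\big).\tag{2}$$
For $\beta<1$, this compares a monotone sum with its integral. For $\beta=1$, it follows from Fact 2.3 and the choice of $\mu$.

**Lemma C.3 (Two-variable minimum).** For all $H,Z>0$,
$$\rho H+\frac W{H^p}+\frac{(1-\rho)^{1+\beta}}{(1+\beta)Z^\beta}+Z\,G(\rho)\ \ge\ \frac{G(1)}{C_\beta}.$$

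*Proof.* For positive $A,B,x$, the weighted AM–GM inequality gives
$$Ax^\beta+B/x\ge((1+\beta)A)^{1-\gamma}(B/\gamma)^\gamma.$$
Apply it to the first two terms with $x=H^p$, and to the last two with $x=(1-\rho)/Z$. The left side of the lemma is then at least
$$\Xi:=((1+\beta)\rho)^{1-\gamma}(W/\gamma)^\gamma+(1-\rho)(G(\rho)/\gamma)^\gamma.$$

If $\beta=1$, then $G(\rho)=\rho^2/2$ and $W=(1-3\rho^2+2\rho^3)/6=\rho^3$. So $\Xi=2\rho^2+(1-\rho)\rho=G(1)/C_1$.

Now let $\beta<1$. Definition 4.1 gives $(1-\rho)^2=2(1+\beta)\rho^2$ and $\rho\ge1/3$. Let $v$ and $w$ be the averages of $g$ on $[0,\rho]$ and $[\rho,1]$, so that $G(1)=\rho v+(1-\rho)w$.

Among functions with values in $[0,1]$ and average $w$ on $[\rho,1]$, the integral defining $W$ is smallest for the indicator of $[1-(1-\rho)w,1]$. Hence
$$W\ge(1-\rho)^2w^2/2=(1+\beta)\rho^2w^2.$$
Since $\gamma\le1/2$ and $v,w\le1$, we obtain
$$\Xi\ge(\rho/\gamma)^\gamma\big[(1+\beta)\rho\,w+(1-\rho)\sqrt v\big]=\frac1{C_\beta}\cdot\frac{(1-\rho)w+2\rho\sqrt v}{1+\rho}.$$
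The equality holds because the coefficients $(1+\beta)\rho$ and $1-\rho$ sum to $1+\beta\rho$ and are in the ratio $(1-\rho):2\rho$. The last fraction is at least $G(1)$ exactly when
$$(1+\rho)v+(1-\rho)w\le2\sqrt v.\tag{3}$$

If $(1+\rho)\sqrt v\ge1-\rho$, then (3) follows from $w\le1$ and
$$(1+\rho)v-2\sqrt v+(1-\rho)=(\sqrt v-1)\big((1+\rho)\sqrt v-(1-\rho)\big)\le0.$$
Otherwise we use concavity, which gives $v\ge g(\rho)/2$ and $w\le g(\rho)(1+\rho)/(2\rho)$. So $w\le(1+\rho)v/\rho$, and the left side of (3) is at most
$$\frac{(1+\rho)v}\rho\le\frac{1-\rho}\rho\sqrt v\le2\sqrt v.\qquad∎$$

**Proof of Theorem 4.2.** Rescaling the rewards multiplies all scores by a common factor and does not change the run. We may therefore assume that $\mu=(\kappa k)^\gamma$. Lemma C.1(i) becomes
$$q_*(t)\ge\frac k{\mu T},\qquad\text{where}\quad\frac k\mu=\kappa^{-\gamma}b.$$

Fix $K=4/(\rho^2C_\beta)$ and $\varepsilon\in(0,1/10)$. Condition on any values $(X_i)_{i\ne*}$ for which the conclusion of Lemma C.2 holds. Let $\Psi$ be the conditional expectation of $\mathrm{ALG}/T$. We will show that
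$$\Psi\ge G(1)/C_\beta-O(\varepsilon)-o(1),\tag{4}$$
where the implied constant depends only on $\beta$. This suffices: $\varepsilon$ is arbitrary and $1/2\le G(1)\le1$, so (2) and (4) give $\mathbb E[\mathrm{ALG}]\ge(1-o(1))\mathrm{OPT}/(C_\beta\mu)$.

Let $R$ be the total reward of the background run, and let $H$ be its largest single reward. Put $L'=L-\lceil\varepsilon T\rceil$ and $Z=\zeta_{L'}$.

*Step 1: the optimal arm is outside the pool.* This event has probability $1-n/k=1-o(1)$. On it, Stage 1 equals the background run. Its contribution to $\Psi$ is at least
$$(1-o(1))\,(R/T+\rho H).\tag{5}$$
If $H>K$, this already proves (4). Assume from now on that $H\le K$.

*Step 2: the optimal arm takes over.* For $u\le L'$, let $A_u$ be the event
$$\sqrt b+X_*<\frac k\mu\min\{\zeta_u,K\}.$$
These events increase with $u$. For large $k$ they imply $X_*\le n$, so they are disjoint from the event in Step 1. Since $\mu\sqrt b/k=o(1)$,
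$$\mu\,\mathbb P[A_u]\ge\min\{\zeta_u,K\}-o(1).$$

In the real Stage 1, the pulls of arms other than $*$ form a prefix of the background run. On $A_u$, the priority of arm $*$ always exceeds $1/(T\zeta_u)$, so this prefix has fewer than $u$ pulls. Arm $*$ therefore receives at least $\varepsilon T$ pulls in Stage 1. Its reward reaches at least $\varepsilon m\ge\varepsilon\mu/2$, which exceeds $K\ge H$ for large $k$. So arm $*$ is chosen in Stage 2, and it receives at least $T-u+1$ pulls in total. By (2), the reward on $A_u$ is at least $\mu TG_u$, where $G_u=G(1-(u-1)/T)$.

Apply this to the first $u$ for which $A_u$ holds, and write
$$G_u=G_{L'+1}+\sum_{j=u}^{L'}(G_j-G_{j+1}).$$
Since $G_{L'+1}\ge G(\rho)$, the contribution of these events to $\Psi$ is at least
$$\min\{Z,K\}\,G(\rho)+\sum_{u=1}^{L'}\min\{\zeta_u,K\}(G_u-G_{u+1})-o(1).\tag{6}$$
If $Z>K$, this proves (4), because $G(\rho)\ge\rho^2/2$. Assume from now on that $Z\le K$.

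*Step 3: applying the counting lemma.* For $u\le L'$, inequality (1) with $(y,\zeta)=(H,\zeta_u)$ gives
$$\zeta_uH^p\ge u/T-\varepsilon.$$
In particular $ZH^p\ge\lambda$, where $\lambda:=L'/T-\varepsilon=1-\rho-2\varepsilon+o(1)$ is at least $1/4$ for large $T$. As $H,Z\le K$, both $H$ and $Z$ are bounded below by positive constants depending only on $\beta$.

The difference $G_u-G_{u+1}$ is the integral of $g$ over an interval on which $1-x\le u/T$. So the sum in (6) is at least
$$H^{-p}\Big(\int_{1-L'/T}^1(1-x)g(x)\,dx-\varepsilon\Big)\ge\frac W{H^p}-O(\varepsilon)-o(1).$$

Next, apply (1) with $\zeta=Z$. For every $y\in[0,K]$, at least $T(\lambda-Zy^p)$ of the first $L'$ background pulls pay more than $y$. Since $(\lambda/Z)^\beta\le H\le K$,
$$\frac RT\ge\int_0^{(\lambda/Z)^\beta}(\lambda-Zy^p)\,dy=\frac{\lambda^{1+\beta}}{(1+\beta)Z^\beta}\ge\frac{(1-\rho)^{1+\beta}}{(1+\beta)Z^\beta}-O(\varepsilon)-o(1).$$

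Adding (5) and (6) shows that $\Psi$ is at least the left side of Lemma C.3, less $O(\varepsilon)+o(1)$. This proves (4). ∎

### C.2 Lower Bound

**Proof of Theorem 4.3.** By rescaling, take $m=k^\gamma=b^\beta=k/b$. Let $\Gamma(z)=z$ if $\beta<1$, and let $\Gamma(z)=z^2/2$ if $\beta=1$. Define $x>0$ by
$$\gamma x^{1+\beta}=\Gamma(\rho).$$
Put $s=\lfloor xT/b\rfloor$ and $\varphi(t)=m(t/T)^\beta$. Then $s\to\infty$, $s=o(T)$ and $\varphi(s)\to x^\beta$.

*Hard family.* One uniformly random arm is good and has the curve
$$f(t)=\begin{cases}\varphi(t),&t\le s,\\ \min\{m,\ \varphi(s)+\varphi'(s)(t-s)\},&t>s.\end{cases}$$
Every other arm is a decoy with the curve $\varphi(\min\{t,s\})$. All these curves are nondecreasing and concave.

The tangent lies above $\varphi$, so $f\ge\varphi$ and $f(T)=m$. Thus the good arm is optimal, and all arms satisfy $\mathrm{LE}(\beta)$. The good arm meets its envelope at $t=1$, so $\beta_I=\beta$.

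If $\beta<1$, the good arm reaches $m$ by time $s+ms/(\beta\varphi(s))+1=O(Tb^{\beta-1})=o(T)$. If $\beta=1$, it is linear. In both cases, its cumulative reward $F$ satisfies
$$F(t)\le mT\big(\Gamma(t/T)+1/T\big),\qquad\mathrm{OPT}\ge(\Gamma(1)-o(1))\,mT.\tag{7}$$

*Reward of a deterministic algorithm.* Run the algorithm on $k$ decoys, and let $J$ be the number of arms pulled more than $s$ times. Then $J\le T/s=O(b)$, so $J=o(k)$ and $J=o(T)$. Put $r=1-Js/T\in[0,1]$.

The first $s$ pulls of each of these $J$ arms pay at most $\big(\frac s{1+\beta}+1\big)\varphi(s)$ in total. Every other pull pays at most $\varphi(s)$. So the all-decoy run earns at most
$$\varphi(s)\big(T-J(\gamma s-1)\big)=T\big(x^\beta(1-\gamma+\gamma r)+o(1)\big).$$

If the good arm is not among these $J$ arms, the real run is identical to the all-decoy run. Suppose instead that it is the $j$-th of them to receive an $(s+1)$-st pull. By that time, at least $(j-1)s$ pulls have gone to decoys. The real run then earns at most $T\varphi(s)+F(T-(j-1)s)$.

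Each value of $j$ has probability $1/k$. By (7) and a Riemann sum of mesh $s/T\to0$, these cases contribute at most
$$\frac JkT\varphi(s)+\frac Tb\sum_{j=1}^J\Big(\Gamma\Big(1-\frac{(j-1)s}T\Big)+\frac1T\Big)=T\Big(\frac1x\int_r^1\Gamma+o(1)\Big).$$
Hence
$$\frac{\mathbb E[\mathrm{ALG}]}T\le\max_{0\le r\le1}\Big[x^\beta(1-\gamma+\gamma r)+\frac1x\int_r^1\Gamma\Big]+o(1).$$

*Evaluating the maximum.* The bracket is concave in $r$. Its derivative $\gamma x^\beta-\Gamma(r)/x$ vanishes at $r=\rho$, by the choice of $x$.

For $\beta<1$, we have $1/x=\gamma x^\beta/\rho$ and $(1-\rho)^2=2(1+\beta)\rho^2$. The maximum is
$$x^\beta\Big(1+\frac{\gamma(1-\rho)^2}{2\rho}\Big)=(\rho/\gamma)^\gamma(1+\beta\rho)=\frac1{C_\beta}.$$
For $\beta=1$, we have $x=\rho$ and $1-\rho^3=3\rho^2(1+\rho)$. The maximum is
$$\frac{\rho(1+\rho)}2+\frac{1-\rho^3}{6\rho}=\rho(1+\rho)=\frac1{2C_1}.$$

In both cases $\mathbb E[\mathrm{ALG}]\le T(\Gamma(1)/C_\beta+o(1))$, uniformly over deterministic algorithms. Averaging over an algorithm's random choices gives the same bound for randomized algorithms, so it holds for some fixed position of the good arm. By (7), the ratio on that instance is at least $(C_\beta-o(1))\,m=(C_\beta-o(1))k^\gamma$. ∎
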